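# THE ACCURACY OF COVARIANCE SELECTION ABOVE THE GRAM DIMENSION

Claude

*Autonomous unpublished manuscript*

Consider a mean-zero Gaussian model for $p$ variables whose inverse covariance matrix ranges over a linear space of dimension $D$, such as a covariance selection model. Its Gram dimension $m$ is the least sample size at which the maximum likelihood estimate $\hat K$ can take every value in the model. We prove that if the true covariance $K$ lies in the model and $n\ge\max\{(1+\varepsilon)m,\,m+2\}$, then the $I$-divergence $\mathscr I(\hat K|K)$ has mean at most $C(\varepsilon)D/n$ and an exponential tail. The constant depends on $\varepsilon$ alone. Conversely, no estimator has uniformly bounded risk if $n$ is less than a Colin de Verdière type number $\nu\le m$, or if $1+(n+1)\log p<m$. On the triangular lattice of side $j$, bounded risk first becomes possible between $n=j$ and $n=j+3$, although $\hat K$ exists from four observations.

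*Key words and phrases.* Covariance selection, $I$-divergence, Gram dimension, likelihood ratio, stochastic localisation.

## 1. Introduction

The covariance selection models of Dempster (1972) can be fitted with fewer observations than variables. Speed and Kiiveri (1986) treated the fit as the Gaussian distribution with prescribed marginals over a finite graph, and computed it by successive $I$-projections. We ask how far this fit is from the distribution that generated the data, in the same $I$-divergence, when the graph and the true covariance are arbitrary.

Much is known about the sample size needed for the fit to *exist*; see Buhl (1993), Uhler (2012), Gross and Sullivant (2018) and Bernstein et al. (2024). Less is known about its accuracy. For triangulated graphs there are explicit formulae. For other graphs, bounds for likelihood and penalised likelihood estimates involve the conditioning of the true covariance [Rothman et al. (2008), Ravikumar et al. (2011), Zhou et al. (2011)]. General likelihood theory in growing dimension [Portnoy (1988), Spokoiny (2012)] needs more observations than parameters. So does the total variation bound of Devroye et al. (2020), which is free of conditioning assumptions but concerns a different estimator.

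Section 2 introduces the Gram dimension of Laurent and Varvitsiotis (2014a), a parameter from the theory of low rank matrix completion. Our main result, stated in Section 3, is that once the sample size exceeds the Gram dimension by any fixed proportion, and by at least two, the log likelihood ratio is at most of the order of the number of parameters. This holds uniformly over all linear concentration models and all covariances in them, with no logarithmic factor in either the sample size or the bound.

The proof is in Section 4. Section 5 gives lower bounds, which show that the leading constant in the sample size requirement cannot be reduced in general. Section 6 comments on the scope of the results.

## 2. Linear concentration models and their Gram dimension

For matrices of the same shape write $\langle A,B\rangle=\operatorname{tr}A^TB$ and $|A|^2=\langle A,A\rangle$. The operator norm is $\|A\|$, the sum of the singular values is $\|A\|_1$, and $\preceq$ is the semidefinite order. The $I$-divergence of two positive definite $p\times p$ matrices is

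$$\mathscr I(M|K)=\tfrac12\{\operatorname{tr}(MK^{-1})-p-\log\det(MK^{-1})\},$$

which is one half of Stein's loss.

Let $\mathscr V$ be a $D$-dimensional space of symmetric $p\times p$ matrices whose set $\mathscr V_+$ of positive definite members is nonempty. The *model* $\mathscr V$ consists of the distributions $N(0,K)$ with $K^{-1}\in\mathscr V_+$ [Anderson (1970)]. For a graph $G$ on $p$ vertices, $\mathscr V$ is the space of matrices vanishing at all pairs of distinct nonadjacent vertices, and $D=p+|E(G)|$.

A symmetric matrix $M$ defines a linear functional $[M]\colon A\mapsto\langle A,M\rangle$ on $\mathscr V$. For a graph, $[M]$ records the clique marginals of $M$. For a functional $t$ on $\mathscr V$, put $|t|=|Z|$, where $Z$ is the unique member of $\mathscr V$ with $[Z]=t$. The set

$$\mathscr C=\{[M]\colon M\succeq0\}$$

is a convex cone with nonempty interior. Since $\mathscr V$ has a positive definite member, a bound on $[M]$ gives a bound on $M\succeq 0$, and so $\mathscr C$ is closed.

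Put

$$\ell_t(A)=\tfrac12\{\log\det A-t(A)\},\qquad A\in\mathscr V_+ .$$

If the columns of $X$ are $n$ independent observations from $N(0,A^{-1})$, then $X$ has density $(2\pi)^{-np/2}\exp\{n\ell_t(A)\}$, where $t=[XX^T]/n$.

The *Gram dimension* $\operatorname{gd}(\mathscr V)$ is the least $m$ such that every element of $\mathscr C$ equals $[YY^T]$ for some $p\times m$ matrix $Y$.

**PROPOSITION 1.** (i) *If $t$ is interior to $\mathscr C$, then $\ell_t$ has a unique maximiser $A(t)$ in $\mathscr V_+$. It is characterised by $[A(t)^{-1}]=t$, and*

$$\ell_t(A(t))-\ell_t(A)=\mathscr I(A(t)^{-1}|A^{-1}),\qquad A\in\mathscr V_+. \tag{1}$$

(ii) *If $t=[M]$ with $M$ positive definite, then $\ell_t(A')-\ell_t(A)\le\mathscr I(M|A^{-1})$ for all $A,A'\in\mathscr V_+$.*

(iii) *If $n\ge\operatorname{gd}(\mathscr V)$, then $t=[XX^T]/n$ is almost surely interior to $\mathscr C$, so the maximum likelihood estimate $\hat K=A(t)^{-1}$ exists.*

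PROOF. (i) For some $c>0$ we have $t-c[I]\in\mathscr C$, so $t(A)\ge c\operatorname{tr}A$ on $\mathscr V_+$. Thus the strictly concave function $\ell_t$ attains its maximum. Differentiation gives the characterisation, and substitution gives (1).

(ii) Over all positive definite $A'$, the expression $\log\det A'-\langle A',M\rangle$ is largest at $M^{-1}$.

(iii) The polynomial map $X\mapsto[XX^T]$ is onto $\mathscr C$. By Sard's theorem its derivative is surjective somewhere, and hence almost everywhere. So $t$ has a density and avoids the boundary of the convex set $\mathscr C$. □

By (i) and a passage to the limit, $\operatorname{gd}(\mathscr V)$ is also the least $n$ for which every covariance in the model is the estimate from some sample of size $n$. We always have $\operatorname{gd}(\mathscr V)\le\sqrt{2D}$ [Barvinok (1995), Pataki (1998)]. A graph of treewidth $w$ has Gram dimension at most $w+1$ [Laurent and Varvitsiotis (2014a, Lemma 3)].

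For a subspace $N\subseteq\mathbb R^p$, let $\mathscr V|_N$ be the space of quadratic forms obtained by restricting the members of $\mathscr V$ to $N$. Call $N$ a *kernel* if it is the null space of a positive semidefinite member of $\mathscr V$. Let $\nu(\mathscr V)$ be the largest dimension of a kernel $N$ for which $\mathscr V|_N$ contains every quadratic form on $N$.

For such an $N$, the orthogonal projection $\Pi$ onto $N$ is the only positive semidefinite representative of $[\Pi]$. Hence $\nu\le\operatorname{gd}$. For graphs, $\nu$ is the parameter $\nu^=$ of van der Holst (2003), and this inequality is due to Laurent and Varvitsiotis (2014a). For a triangulated graph both parameters equal the size of the largest clique.

**EXAMPLE 1.** The triangular lattice of side $j$ has vertices $(i,h)$, $1\le i\le h\le j$. For $i<h$, the vertices $(i,h)$, $(i,h-1)$ and $(i+1,h)$ are mutually adjacent. Thus $p=j(j+1)/2$ and $D\le4p$.

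Following Colin de Verdière (1998) and Laurent and Varvitsiotis (2014b), consider the form $\sum_{i<h}(x_{i,h}-x_{i,h-1}-x_{i+1,h})^2$. Its null space has coordinates $z_i=x_{i,i}$, and there $x_{i,h}$ is a combination of $z_i,\dots,z_h$ with positive coefficients. By induction on $h-i$, the squares $x_{i,h}^2$ span all quadratic forms in $z$. On the other hand, when the vertices are listed row by row, adjacent ones are at most $j$ places apart, so the treewidth is at most $j$. Therefore $j\le\nu\le\operatorname{gd}\le j+1$.

An invertible linear change of variables carries one linear model to another. It preserves $D$, $\operatorname{gd}$, $\nu$, $I$-divergences and differences of values of $\ell_t$. We may therefore take any chosen member of $\mathscr V_+$ to be the identity.

## 3. The risk of the maximum likelihood estimate

For $0<\delta<1$ put $\Lambda(\delta)=450\,\delta^{-2}\log(24/\delta)$.

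**THEOREM 1.** *Let $\mathscr V$ be a linear concentration model of dimension $D$. Let $m\ge\operatorname{gd}(\mathscr V)$ and $n\ge m+2$ be integers, and put $\delta=1-m/n$. For every $K$ in the model, the maximum likelihood estimate from $n$ independent $N(0,K)$ observations satisfies*

$$\mathbb E\exp\{\tfrac12\delta\,n\,\mathscr I(\hat K|K)\}\le\exp\{\tfrac12\delta\,\Lambda(\delta)D\}. \tag{2}$$

*Consequently, for all $x>0$,*

$$\mathbb E\,\mathscr I(\hat K|K)\le\Lambda(\delta)\frac Dn,\qquad \Pr\Big\{n\,\mathscr I(\hat K|K)\ge\Lambda(\delta)D+\frac{2x}\delta\Big\}\le e^{-x}. \tag{3}$$

By (1), $2n\mathscr I(\hat K|K)$ is the likelihood ratio statistic for the true $K$. For a fixed model it tends in law to $\chi^2_D$, so the order $D/n$ cannot be improved. Theorem 1 is a finite sample form of Wilks' theorem which can apply with $n$ far below $p$.

**COROLLARY 1.** *Let $G$ have treewidth $w$, let $D=p+|E(G)|$, and put $m=\min\{w+1,\lfloor\sqrt{2D}\rfloor\}$. If $\varepsilon>0$ and $n\ge\max\{(1+\varepsilon)m,\,m+2\}$, then*

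$$\mathbb E\,\mathscr I(\hat K|K)\le\Lambda\Big(\frac{\varepsilon}{1+\varepsilon}\Big)\frac Dn$$

*for every positive definite $K$ which is Markov over $G$.*

PROOF. We have $m\ge\operatorname{gd}$ and $\delta\ge\varepsilon/(1+\varepsilon)$, and $\Lambda$ is decreasing. □

In the next theorem an estimator $\tilde K$ is any measurable, positive definite function of the $n$ observations. It need not take values in the model.

**THEOREM 2.** (i) *Suppose that $n<\nu(\mathscr V)$ or that $1+(n+1)\log p<\operatorname{gd}(\mathscr V)$. Then for every estimator and every $c<\infty$,*

$$\inf_K\Pr{}_K\{\mathscr I(\tilde K|K)\le c\}=0,$$

*the infimum being over the model. In particular the minimax risk is infinite.*

(ii) *For the model of any graph, and any $n\ge1$, the minimax risk is at least $p/(2n)$.*

**EXAMPLE 2.** The lattice of Example 1 is planar, so $\hat K$ exists almost surely from four observations [Gross and Sullivant (2018)]. Yet for $n<j$ every estimator has unbounded risk over the model. For $n\ge j+3$ the risk of $\hat K$ is bounded. If also $n\ge(1+\varepsilon)(j+1)$, the minimax risk has exact order $j^2/n$, with constants depending only on $\varepsilon$, and $\hat K$ attains this order.

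## 4. Proof of the risk bound

The idea is to approximate $\hat K$ by the estimate from an independent auxiliary sample of size $r$, where $m<r<n$. We show that the approximation succeeds with probability at least about $\exp\{-r\mathscr I(\hat K|K)\}$. When it does, the auxiliary estimate has likelihood ratio about $\exp\{n\mathscr I(\hat K|K)\}$ on the real data. Since a likelihood ratio has mean one, $(n-r)\mathscr I(\hat K|K)$ cannot often be large. This last step is familiar from Barron and Cover (1991). The work lies in the lower bound on the probability.

We use three published inequalities.

- A convex body $T\subset\mathbb R^D$ satisfies $\operatorname{vol}(T-T)\le4^D\operatorname{vol}T$ [Rogers and Shephard (1957)].
- If $T$ has centroid $g$, then $\operatorname{vol}\{(T-g)\cap(g-T)\}\ge2^{-D}\operatorname{vol}T$ [Milman and Pajor (2000)].
- A centred Gaussian distribution, possibly singular, gives a closed symmetric convex set at least as much mass as any translate of that set [Anderson (1955)].

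*4.1. The cone of marginals.* For $B\in\mathscr V_+$ let

$$\phi(B)=\int_{\mathscr C}e^{-\tau(B)}\,d\tau,\qquad g(B)=\phi(B)^{-1}\int_{\mathscr C}\tau\,e^{-\tau(B)}\,d\tau=-\nabla\log\phi(B).$$

Thus $\phi$ is the characteristic function of Vinberg (1963), and $g(B)\in\mathscr C$. Since $\phi$ is homogeneous of degree $-D$, the functional $g(B)$ takes the value $D$ at $B$.

**LEMMA 1.** (i) *If $t$ is interior to $\mathscr C$ and $\kappa>0$, there is a $B\in\mathscr V_+$ with $t=[B^{-1}]+\kappa g(B)$.*

(ii) *Suppose $I\in\mathscr V$. Put $g=g(I)$ and $\mathscr O=\{w\colon g+w\in\mathscr C,\ g-w\in\mathscr C\}$. For $b>0$, the set $\{[Z]\colon\|Z\|_1\le bD\}$ can be covered by at most $(16b+8)^D$ translates of $\mathscr O$.*

PROOF. (i) Consider $t(B)-\log\det B+\kappa\log\phi(B)$ on $\mathscr V_+$. We have $t(B)\ge c\operatorname{tr}B$. Fix $B_0\in\mathscr V$ with $B_0\succeq I$. Then $B\preceq(\operatorname{tr}B)B_0$, so $\log\phi(B)\ge\log\phi(B_0)-D\log\operatorname{tr}B$. The function therefore has compact sublevel sets in $\mathscr V_+$. At a minimum its gradient vanishes, which is the required equation.

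(ii) The convex body $T=\{\tau\in\mathscr C\colon\tau(I)\le D+1\}$ has centroid $g$. Indeed, integration along rays shows that this centroid and $g$ both equal $D$ times the centroid of the section $\tau(I)=1$.

The symmetric body $O=(T-g)\cap(g-T)$ lies in both $\mathscr O$ and $T-T$. Splitting $Z$ into positive and negative parts shows that the set to be covered lies in $b(T-T)$. Choose a maximal family of disjoint translates of $\frac12O$ with centres in $b(T-T)$. The corresponding translates of $O$ cover $b(T-T)$, and their number is at most

$$\frac{(b+\frac12)^D\operatorname{vol}(T-T)}{2^{-D}\operatorname{vol}O}\le(16b+8)^D.\qquad\square$$

*4.2. Low rank Gaussian distributions with prescribed marginals.* Let $\Gamma$ be a covariance operator on the space of $p\times j$ matrices. Write $\Gamma^\circ=\mathbb E\,ee^T$, where $e\sim N(0,\Gamma)$. This is a $p\times p$ matrix with the same trace as $\Gamma$. If $\Gamma\preceq I$ then $\Gamma^\circ\preceq jI$.

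The next lemma writes a standard Gaussian sample as a mixture of low rank Gaussian distributions, each having exactly the right expected marginals. Its proof adapts the stochastic localisation of Eldan (2013), with some directions held fixed as in Klartag (2018).

**LEMMA 2.** *For every $p\times j$ matrix $Y$ there is a random pair $(a,\Gamma)$ with the following properties, where $e\sim N(0,\Gamma)$ given $(a,\Gamma)$.*

(i) *The $p\times j$ matrix $a+e$ has independent standard Gaussian entries.*

(ii) *Almost surely $0\preceq\Gamma\preceq I$ and $\operatorname{rank}\Gamma\le2D$.*

(iii) *Almost surely $[aa^T]=[jI-\Gamma^\circ]$ and $[aY^T+Ya^T]=0$.*

(iv) *With probability at least $\frac12$, $\ \mathbb E\{|[ae^T+ea^T]|^2\mid a,\Gamma\}\le4jD$.*

PROOF. Fix an integer $q\ge2$, put $h=q^{-2}$, and run the following chain for $q^3$ steps from $(a,\Gamma)=(0,I)$. Let $\Pi$ be the orthogonal projection onto

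$$\{z\colon\langle Aa,\Gamma^{1/2}z\rangle=\langle AY,\Gamma^{1/2}z\rangle=0\text{ for all }A\in\mathscr V\},$$

a subspace of codimension at most $2D$. Put $\Delta=\Gamma^{1/2}\Pi\Gamma^{1/2}$, draw $\eta\sim N(0,\Delta)$, and replace $(a,\Gamma)$ by $(a+\sqrt h\,\eta,\ \Gamma-h\Delta)$.

Each step preserves $0\preceq\Gamma\preceq I$, the identity $[aY^T+Ya^T]=0$, and the mixture identity

$$\mathbb E\exp\{\mathrm i\langle\theta,a\rangle-\tfrac12\langle\theta,\Gamma\theta\rangle\}=\exp\{-\tfrac12|\theta|^2\}\quad\text{for all }\theta. \tag{4}$$

Since $[a\eta^T+\eta a^T]=0$, a step changes $[aa^T+\Gamma^\circ]$ by $h[\eta\eta^T-\Delta^\circ]$. These changes are martingale differences with second moments at most $ch^2$, where $c$ does not depend on $q$. Hence at the end of the chain

$$\mathbb E\,|[aa^T+\Gamma^\circ-jI]|^2\le c/q.$$

Let $\sigma(\Gamma)$ be the sum of the eigenvalues of $\Gamma$ after the largest $2D$ are removed, an empty sum being zero. It does not increase along the chain, and $\operatorname{tr}\Delta=\operatorname{tr}\Pi\Gamma\ge\sigma(\Gamma)$. The total decrease in $\operatorname{tr}\Gamma$ is at most $pj$, so at the end $\sigma(\Gamma)\le pj/q$.

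By (4), $\mathbb E|a|^2\le pj$, so the laws of the final pairs are tight. Any weak limit as $q\to\infty$ satisfies (4), (ii) and (iii), and (4) is equivalent to (i).

For (iv), put $W=a+e$. By (iii),

$$[WW^T-jI]=[ae^T+ea^T]+[ee^T-\Gamma^\circ].$$

The two terms on the right are uncorrelated, one being odd and the other even in $e$. Expanding in an orthonormal basis of $\mathscr V$ gives $\mathbb E|[WW^T-jI]|^2=2jD$. Now apply Markov's inequality. □

*4.3. The auxiliary sample.*

**PROPOSITION 2.** *Let $m\ge\operatorname{gd}(\mathscr V)$ and $k\ge1$ be integers, and put $r=m+k$ and $\lambda=\log(8r/k)$. Let $P\in\mathscr V_+$, let the columns of $W$ be $r$ independent observations from $N(0,P^{-1})$, and put $s=[WW^T]/r$. Then for every $t$ interior to $\mathscr C$,*

$$\Pr\Big\{\ell_t(A(t))-\ell_t(A(s))\le\frac{65\lambda D}k\Big\}\ge\exp\{-rF-10\lambda D\}, \tag{5}$$

*where $F=\ell_t(A(t))-\ell_t(P)$.*

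PROOF. Take $B$ from Lemma 1(i) with $\kappa=2/r$, and change variables so that $B=I$. With $g=g(I)$ we then have

$$rt=[rI]+2g,\qquad g(I)=D, \tag{6}$$

where the second equation gives the value of the functional $g$ at $I$. We build a set of favourable samples by translating a standard Gaussian matrix, and pass to the law $N(0,P^{-1})$ at the end.

*Step 1: the construction.* Draw $(a_1,\Gamma_1)$ from Lemma 2 with $k$ columns and $Y=0$. Since $m\ge\operatorname{gd}(\mathscr V)$, there is a $p\times m$ matrix $Y$ with

$$[YY^T]=\tfrac12[\Gamma_1^\circ]+2g. \tag{7}$$

Evaluating (7) at $I$ gives $|Y|^2\le3D$. Draw $(a_2,\Gamma_2)$ from Lemma 2 with $m$ columns and this $Y$. Until Step 4 we fix both pairs and assume that each satisfies (ii), (iii) and the bound in (iv).

Let $e_i\sim N(0,\Gamma_i)$ be independent, and put

$$e=(e_1,e_2),\qquad W=(a_1+e_1,\ a_2+Y+e_2),\qquad R=\tfrac12\Gamma_1^\circ+\Gamma_2^\circ .$$

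Then

$$0\preceq R\preceq(r-\tfrac12k)I,\qquad\operatorname{tr}R\le3D,\qquad|R|^2\le3rD. \tag{8}$$

Expanding $WW^T$ and using Lemma 2(iii), (6) and (7), we obtain

$$rs=rt-[R]+\chi+[ee^T], \tag{9}$$

where

$$\chi=\chi_0+[Ye_2^T+e_2Y^T],\qquad\chi_0=\sum_{i=1}^2[a_ie_i^T+e_ia_i^T].$$

Both $\chi$ and $\chi_0$ are linear in $e$.

*Step 2: a favourable event.* We have

$$\mathbb E|\chi_0|^2\le4rD,\qquad\mathbb E|e|^2\le4D,\qquad\mathbb E\langle P,ee^T\rangle\le2\langle P,R\rangle.$$

With probability at least $\frac14$, none of these three quantities exceeds four times the stated bound. The Gaussian vector $e$ has rank at most $4D$, so shrinking a set by the factor $\frac14$ multiplies its probability by at least $4^{-4D}$. Hence

$$\Pr\{|\chi_0|^2\le rD,\ e\in\mathscr E\}\ge4^{-4D-1}, \tag{10}$$

where $\mathscr E=\{e\colon|e|^2\le D,\ \langle P,ee^T\rangle\le\langle P,R\rangle\}$.

Let $\mathscr Z$ be the set of symmetric matrices $Z$ with $\|Z\|\le k/8$ and $|Z|^2\le rD$. On the event in (10), take the matrix in $\mathscr V$ that represents $\chi_0$, and split its spectral decomposition according to whether an eigenvalue exceeds $k/8$ in modulus. This gives

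$$\chi_0=[Z]+[Z'],\qquad Z\in\mathscr Z,\qquad\|Z'\|_1\le8rD/k.$$

Also $\|Ye_2^T+e_2Y^T\|_1\le2|Y||e|\le4D$. By Lemma 1(ii) with $b=12r/k$, the functional $\chi$ therefore lies in one of at most $(200r/k)^D$ fixed translates of $\mathscr O+[\mathscr Z]$.

Apply Anderson's inequality to the centred Gaussian vector $(\chi,e)$ and the symmetric convex set $(\mathscr O+[\mathscr Z])\times\mathscr E$. Using also the symmetry $e\mapsto-e$, we find that the event

$$\chi\in\mathscr O+[\mathscr Z],\qquad e\in\mathscr E,\qquad\chi(P-I)\le0 \tag{11}$$

has probability at least $\frac12\,4^{-4D-1}(200r/k)^{-D}$.

*Step 3: the estimate on this event.* Assume (11), and write $\chi=w+[Z]$ with $w\in\mathscr O$ and $Z\in\mathscr Z$. Put $\rho=k/(4r)$ and $r'=(1-\rho)r=r-k/4$, so that $r'\ge3r/4$.

The functional $2(1-\rho)g+w$ lies in $\mathscr C$, and its value at $I$ is at most $3D$. It thus equals $[H]$ for some $H\succeq0$ with $\operatorname{tr}H\le3D$. By (6) and (9),

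$$s=\rho t+(1-\rho)[M], \tag{12}$$

where

$$M=M_0+\frac{ee^T+H}{r'},\qquad M_0=I+\frac{Z-R}{r'} .$$

By (8), $M_0\succeq(k/8r)I=e^{-\lambda}I$. In particular $s$ is interior to $\mathscr C$.

The function $(x-1-\log x)/(x-1)^2$ is decreasing and $e^{-\lambda}\le\frac18$. It follows that $x-1-\log x\le2\lambda(x-1)^2$ for $x\ge e^{-\lambda}$. Since $|Z-R|^2\le8rD$, $\det M\ge\det M_0$ and $\lambda>2$,

$$\mathscr I(M|I)\le\frac{8\lambda rD}{r'^2}+\frac{2D}{r'}\le\frac{16\lambda D}r .$$

Now $\ell_s$ is affine in $s$ and is maximised at $A(s)$. So (12) and Proposition 1(ii) give

$$0\le\ell_s(A(s))-\ell_s(I)\le\rho\{\ell_t(A(s))-\ell_t(I)\}+\mathscr I(M|I).$$

Hence $\ell_t(I)-\ell_t(A(s))\le64\lambda D/k$.

Finally, write $g=[H_0]$ with $H_0\succeq0$ and $\operatorname{tr}H_0=D$. By (6) and Proposition 1(ii),

$$\ell_t(A(t))-\ell_t(I)\le\mathscr I(I+2H_0/r\,|\,I)\le D/r.$$

Adding the last two bounds shows that (11) implies the event in (5).

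*Step 4: the change of measure.* Relative to the standard Gaussian law, the density of $r$ observations from $N(0,P^{-1})$ is

$$\exp\big\{r(\ell_s(P)-\ell_s(I))\big\}=\exp\big\{r(\ell_t(P)-\ell_t(I))-\tfrac12(rs-rt)(P-I)\big\}.$$

We have $\ell_t(P)-\ell_t(I)\ge-F$. On the event (11), equation (9) gives

$$(rs-rt)(P-I)=\langle P,ee^T-R\rangle+\chi(P-I)+\operatorname{tr}R-|e|^2\le3D .$$

So the density at $W$ is then at least $\exp\{-rF-3D/2\}$.

Let $f$ be this density multiplied by the indicator of the event in (5). The probability in (5) is $\mathbb Ef(W_1,W_2)$, where $W_1$ and $W_2$ are independent standard Gaussian matrices with $k$ and $m$ columns. Represent $W_1$ as $a_1+e_1$ and condition on $(a_1,\Gamma_1)$. For the corresponding fixed $Y$, translation of $W_2$ shows that the conditional expectation equals

$$\mathbb E\big\{f(a_1+e_1,\,W_2+Y)\exp(-\langle Y,W_2\rangle-\tfrac12|Y|^2)\big\}.$$

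Represent $W_2$ as $a_2+e_2$. Lemma 2(iii), evaluated at $I$, gives $\langle Y,a_2\rangle=0$. On (11) the exponential factor is therefore at least $\exp\{-\sqrt3D-3D/2\}\ge e^{-7D/2}$.

Each pair satisfies the bound in Lemma 2(iv) with conditional probability at least $\frac12$. Altogether the probability in (5) is at least

$$\tfrac18\,4^{-4D-1}(200r/k)^{-D}e^{-5D}e^{-rF}\ge\exp\{-rF-(18+\lambda)D\}.$$

Since $\lambda>2$, this proves (5). □

*4.4. Proof of Theorem 1.* Put $P=K^{-1}$ and $t=[XX^T]/n$. By (1), $F=\mathscr I(\hat K|K)$. Take $k=\lfloor(n-m)/2\rfloor\ge1$, and let $s$ come from an auxiliary sample of size $r=m+k$, independent of $X$.

For fixed $A\in\mathscr V_+$, the likelihood ratio $\exp\{n(\ell_t(A)-\ell_t(P))\}$ has mean one. By independence the same holds with $A=A(s)$. Conditioning on $X$ and applying Proposition 2, we get

$$1\ge\mathbb E\exp\{nF-65\lambda Dn/k-rF-10\lambda D\}.$$

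Thus $\mathbb E\,e^{(n-r)F}\le e^{75\lambda Dn/k}$. Since $n-r\ge\delta n/2$, $k\ge\delta n/3$ and $\lambda\le\log(24/\delta)$, this gives (2). Jensen's and Markov's inequalities give (3). □

## 5. Samples which are too small

Call two positive definite matrices $A,A'$ *$b$-separated* if at least one of $A\preceq bA'$ and $A'\preceq bA$ fails. Say that $\mathscr V$ has the *packing property for $n$* if there are $b\ge1$ and $\beta>0$ such that

$$\sum_{i=1}^J\Big(\frac{\det A_0}{\det A_i}\Big)^{n/2}\le\frac1\beta \tag{13}$$

whenever $A_0,\dots,A_J\in\mathscr V_+$, the matrices $A_1,\dots,A_J$ are pairwise $b$-separated, and $A_i\succ A_0$ for $i\ge1$.

**LEMMA 3.** (i) *If some estimator from $n$ observations satisfies $\Pr_K\{\mathscr I(\tilde K|K)\le c\}\ge\beta>0$ throughout the model, then $\mathscr V$ has the packing property for $n$.*

(ii) *The packing property passes from $\mathscr V$ to $\mathscr V|_N$ for every nonzero kernel $N$.*

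PROOF. (i) The bound $\mathscr I(\tilde K|K)\le c$ confines the eigenvalues of $\tilde KK^{-1}$ to an interval $[b^{-1/2},b^{1/2}]$ depending only on $c$. So the events $\{\mathscr I(\tilde K|A_i^{-1})\le c\}$, $i\ge1$, are disjoint. The sample density under $A_0$ is at least $(\det A_0/\det A_i)^{n/2}$ times that under $A_i$. Summing the probabilities of these events under $A_0$ gives (13).

(ii) Let $N$ be the null space of $\Omega\succeq0$ in $\mathscr V$. Let $B_0,\dots,B_J\in\mathscr V$ have restrictions to $N$ which meet the conditions for (13). Put $A_0=B_0+x\Omega$ and $A_i=B_i+(x+\sqrt x)\Omega$ for $i\ge1$. For large $x$ we have $A_i\succ A_0\succ0$, and separation on $N$ implies separation on $\mathbb R^p$. As $x\to\infty$,

$$\det A_0/\det A_i\to\det(B_0|_N)/\det(B_i|_N).\qquad\square$$

**LEMMA 4.** *Suppose that $\mathscr V$ has the packing property for $n$, and that $1\le k\le p/(n+1)$. Then the union of the ranges of the positive semidefinite members of $\mathscr V$ of rank $k$ is a null set.*

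PROOF. Assume $I\in\mathscr V$. By scaling and countable additivity, it suffices to treat the members $\Omega$ whose nonzero eigenvalues lie in a fixed interval $[1,h]$. Suppose that their ranges cover a part of the unit sphere of positive measure.

For $0<\epsilon<1$, choose a maximal family of these $\Omega$ whose range projections are more than $\sqrt b\,\epsilon$ apart in operator norm. The $\sqrt b\,\epsilon$-neighbourhoods of the chosen ranges cover the given part of the sphere, and each meets the sphere in measure $O(\epsilon^{p-k})$. So the family has at least $c_1\epsilon^{-(p-k)}$ members, with $c_1>0$ independent of $\epsilon$.

To each member attach $A=I+\epsilon^{-2}\Omega$, so that $\det A\le(2h\epsilon^{-2})^k$. For two members $\Omega,\Omega'$ there is a unit vector $x$ with $\Omega x=0$ whose projection on the range of $\Omega'$ has length greater than $\sqrt b\,\epsilon$. Then $x^TAx=1$ and $x^TA'x>b$, so $A$ and $A'$ are $b$-separated.

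Now let $\epsilon^{-2}$ run through $(4bh)^i$, $i=1,2,\dots$. Matrices from different scales are $b$-separated because of their largest eigenvalues. With $A_0=\frac12I$, each scale contributes at least $c_2\epsilon^{nk-(p-k)}\ge c_2>0$ to the sum in (13). Taking enough scales gives a contradiction. □

The next proof uses the method of flattening a configuration by semidefinite optimisation; see Belk and Connelly (2007) and Laurent and Varvitsiotis (2014a).

**LEMMA 5.** *If $\mathscr V$ has the packing property for $n$, then $\operatorname{gd}(\mathscr V)\le1+(n+1)\log p$.*

PROOF. We use induction on $p$, the case $p=1$ being trivial. By Lemma 4 there is a vector $v\ne0$ which lies in the range of no positive semidefinite member of $\mathscr V$ of rank at most $p/(n+1)$. Given a positive definite $L$, maximise $2v^Ty$ subject to

$$\begin{pmatrix}1&y^T\\y&M\end{pmatrix}\succeq0,\qquad[M]=[L].$$

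The feasible set is compact and contains a positive definite point. By semidefinite duality there are an optimal $(y,M)$, a real number $\alpha$ and an $\Omega\in\mathscr V$ such that

$$\begin{pmatrix}\alpha&-v^T\\-v&\Omega\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\alpha&-v^T\\-v&\Omega\end{pmatrix}\begin{pmatrix}1&y^T\\y&M\end{pmatrix}=0 .$$

Thus $\Omega y=v$ and $\Omega(M-yy^T)=0$. By the choice of $v$, the null space $N$ of $\Omega$ has dimension less than $pn/(n+1)$. The matrix $M-yy^T$ is positive semidefinite and has its range in $N$.

If $N=0$, then $[L]=[yy^T]$. Otherwise Lemma 3(ii) and the inductive hypothesis let us replace $M-yy^T$, without changing its functional, by a positive semidefinite matrix of rank at most

$$1+(n+1)\log\frac{pn}{n+1}\le(n+1)\log p .$$

So $[L]$ has a positive semidefinite representative of the required rank. Taking limits extends this to all of $\mathscr C$. □

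PROOF OF THEOREM 2. (i) If the infimum is positive, then $\mathscr V$ has the packing property for $n$, and Lemma 5 excludes the second hypothesis. Under the first hypothesis, take a kernel $N$ of dimension $\nu\ge n+1$ on which $\mathscr V$ induces all quadratic forms. The ranges of the rank one forms cover $N$, contrary to Lemmas 3(ii) and 4.

(ii) Restrict $K^{-1}$ to be diagonal, and give its entries $\omega_1,\dots,\omega_p$ independent gamma priors of shape $\alpha$. Their posterior distributions are gamma with shape $x=\alpha+n/2$. By Hadamard's inequality,

$$2\mathscr I(\tilde K|K)\ge\sum_i\{\omega_i\tilde K_{ii}-1-\log(\omega_i\tilde K_{ii})\}.$$

Each summand has posterior mean at least $\log x-\psi(x)\ge1/(2x)$, where $\psi$ is the digamma function. The Bayes risk is thus at least $p/(4x)$. Let $\alpha\to0$. □

## 6. Some comments on the scope of the results

Theorem 1 of Speed and Kiiveri (1986) allows the entries of $K^{-1}$ at nonadjacent pairs to be those of an arbitrary given matrix $M$. Our bound covers this case too. The corresponding fit again satisfies (1), and its likelihood ratio is at most that of the linear model spanned by $\mathscr V$ and $M$. Hence (2) and (3) hold uniformly in $M$, with $D+1$ in place of $D$ and $m=\lfloor\sqrt{2D+2}\rfloor$.

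The factor $\Lambda(\delta)$ has not been optimised, but some growth as $\delta\to0$ is unavoidable. Join each of $q$ mutually nonadjacent vertices to all vertices of a complete graph on $m-1$ vertices. This graph is triangulated and has Gram dimension $m$, and $D\sim qm$ as $q\to\infty$. Each of the $q$ residual variances is estimated with $n-m+1$ degrees of freedom, which gives

$$\mathbb E\,\mathscr I(\hat K|K)\ge\frac q2\log\frac n{n-m+1}.$$

Several matters are left open. Theorem 1 does not treat the sample sizes $\operatorname{gd}$ and $\operatorname{gd}+1$, nor the reversed divergence $\mathscr I(K|\hat K)$. In finite samples we have shown that $D/n$ is the minimax order only for graphs with $O(p)$ edges. Finally, Theorems 1 and 2 determine the onset of bounded risk to within two observations whenever $\nu=\operatorname{gd}$, but for a general model they determine it only to within a factor of order $\log p$.
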